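# Saddle points for robust almost sure growth on analytic prediction sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor trades continuous assets, knows neither their drift nor their covariance, and believes only that the price path lies in a given analytic (for instance, Borel) set $A$. The models are all laws carried by $A$ that are locally absolutely continuous with respect to a local martingale law with absolutely continuous covariation. We prove that if a right-continuous Borel benchmark can be dominated in the long run, up to a random constant, in each model separately, then one strategy dominates it in all models. Hence, whenever a model exists, robust maximization of the almost sure growth rate has a saddle point, and its value is the smallest Kelly rate. No Markov, ergodicity, ellipticity or compactness assumption is needed. For growth in probability, the min–max equality can fail. In the setting of Bayraktar and Huang [*Ann. Appl. Probab.* **23** (2013) 1817–1840], we also solve the problem over all their nonexplosive models, with no further restriction. The value is a generalized principal eigenvalue that can be strictly smaller than theirs.

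## 1. Introduction

We study how much long-run growth an investor loses by not knowing the law of prices. Kardaras and Robertson [19] treat this question when the state space $E$ and the covariance function are known. Bayraktar and Huang [5] assume only that the eigenvalues of the covariance lie between two given functions. Both papers identify the robust growth rate as a principal eigenvalue, after passing to a subclass of models defined through the eigenfunction. Later work adds an invariant density [20], long-only constraints [15] or stochastic factors [8, 14].

These papers obtain a strategy from an equation or a variational problem, and build unfavourable diffusions from its solution. The method needs state variables and regularity, and it has to be redone for each kind of information. It need not produce a worst-case model even in [19], where the natural candidate can explode. It leaves open whether the min–max equality belongs to these special settings or to long-run investment in general.

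We show that it is general. Let the investor's information be any analytic set $A$ of continuous paths on $[0,\infty)$. Let $\Pi(A)$ consist of all laws carried by $A$ under which prices have absolutely continuous covariation and admit a growth-optimal (Kelly) portfolio. This class is typically nondominated. Our results are as follows.

- If in each model of $\Pi(A)$ some wealth process eventually dominates a given right-continuous Borel benchmark, up to a random constant, then a single strategy does so in all of them (Theorem 3.1). The benchmark may have any order of growth and may depend on the future.
- If $\Pi(A)\ne\varnothing$, the almost sure growth game has a saddle point. Its value is the smallest Kelly rate in $\Pi(A)$, and can also be expressed through finite-horizon superhedging prices (Theorem 3.2).
- For growth in probability, the min–max equality fails for some Borel set $A$ (Proposition 3.3).
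- Under the assumptions of [5], the problem over all nonexplosive models has a value for both notions of growth, given by an eigenvalue (Theorem 3.3).

The first two results are existence theorems, and the strategy is not explicit. They concern beliefs that are properties of the path. They do not cover classes defined by tightness of marginal laws or by a prescribed drift.

Describing beliefs by a *prediction set* of paths goes back to Mykland [23]; see [4, 13] for superhedging on such sets over a finite horizon. Universal strategies for ergodic markets appear in [2, 10]. Related dualities for betting in discrete time are studied in [12, 26, 27]. The closest precedent for our result lies in fractal geometry. For a finite alphabet and a single reference measure, the best guaranteed growth rate on a set of sequences is determined by its packing dimension [3], and Joyce and Preiss [16] supply measures of matching dimension on analytic sets. Theorem 3.1 is a nondominated, continuous-time counterpart of their theorem.

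The classical arguments use that there are only countably many finite histories. Here the histories form a continuum and carry mutually singular pricing measures. We therefore rank histories by ordinals, an idea taken from measurable gambling theory [22]. If the initial history has countable rank, a reflection theorem yields countably many American claims, which we superhedge with a theorem of Nutz [24]. Otherwise, a boundedness theorem yields an infinite sequence of changes of measure whose limit defeats every strategy.

Section 2 sets up the market and the problem. Section 3 proves the min–max result and applies it to the setting of [5]. Appendix A lists the descriptive set theory that we use, and Appendix B proves a lemma on diffusions.

### 1.1. Notation

- $\mathbb T$ is the set of nonnegative rationals, with the discrete topology.
- $\mathcal N=\mathbb N^{\mathbb N}$, and $\mathbb N^{<\mathbb N}$ is the set of finite sequences. We write $\sigma|k$ for the first $k$ terms of $\sigma$, and $s\subset\sigma$ if $\sigma$ extends $s$.
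- A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$. A function $f$ is *upper semianalytic* if every set $\{f>a\}$ is analytic. Such sets and functions are universally measurable, and they include the Borel ones.
- For nonnegative functions of time, $f=O(g)$ means that $f_t\le Cg_t$ for some finite $C$ and all large $t$. For processes, $C$ and the time threshold may depend on the path.
- The supremum of an empty set of payoffs is $0$.

## 2. The set-up

Fix $d\in\mathbb N$ and $x_0\in\mathbb R^d$. Let $\Omega$ be the Polish space of continuous paths $\omega:[0,\infty)\to\mathbb R^d$ with $\omega_0=x_0$. The coordinate process $X$ represents discounted prices. Its raw filtration is $(\mathcal F_t)$, and $\mathcal F_t^*$ is the universal completion of $\mathcal F_t$. Stopping and concatenation are denoted by
$$\omega^t_u=\omega_{u\wedge t},\qquad (h\oplus_t\omega)_u=h_{u\wedge t}+\omega_{(u-t)^+}-x_0 .$$
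We fix a Borel, nonanticipative version of $\langle X\rangle$ that is valid under every semimartingale law [17], and write $c_t$ for its time derivative.

### 2.1. Martingale laws and models

Let $\mathcal Q$ be the set of laws on $\Omega$ under which $X$ is a local martingale with absolutely continuous covariation. Degenerate covariances are allowed. Thus $\mathcal Q$ is closed under stopping, and it is also closed under countable mixtures.

**Proposition 2.1** (Nutz [24]).

(a) *The set $\mathcal Q$ is analytic.*

(b) *Let $Q\in\mathcal Q$ and $t\ge0$. For almost every $h$, the conditional law of $X$ given $X^t=h$ is the law of $h\oplus_tX$ under some $Q_h\in\mathcal Q$.*

(c) *Let $f:\Omega\to[0,\infty]$ be upper semianalytic and depend only on $\omega^1$, with $\sup_{Q\in\mathcal Q}E_Q[f]\le1$. Then there is an $(\mathcal F^*_t)$-predictable $\vartheta$ which, under every $Q\in\mathcal Q$, is $X$-integrable on $[0,1]$ and satisfies $1+\int_0^1\vartheta'\,dX\ge f$ a.s.*

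These are Lemma 4.1, Proposition 4.3 and Theorem 3.2 of [24], applied to the Lévy triplets with zero drift, arbitrary covariance and no jumps. There, the filtration is enlarged by the sets that are null under every $Q\in\mathcal Q$. By a monotone class argument, an integrand that is predictable for the enlarged filtration agrees with an $(\mathcal F_t^*)$-predictable one outside a single such set.

**Definition 2.1.** A *model* is a law $P$ on $\Omega$ such that, for each $t$, we have $P\ll Q$ on $\mathcal F_t$ for some $Q\in\mathcal Q$. The set of models is $\Pi$. For analytic $A\subset\Omega$, put
$$\Pi(A)=\{P\in\Pi: P[A]=1\}.$$

By Girsanov's theorem, under each $P\in\Pi$ there are a local martingale $M$ and a predictable process $\ell$ such that
$$X_t=x_0+\int_0^tc_u\ell_u\,du+M_t,\qquad G_t:=\int_0^t\ell_u'c_u\ell_u\,du<\infty. \tag{2.1}$$
Conversely, a law with absolutely continuous covariation that satisfies (2.1) is a model. To see this, stop when $G$ reaches $n$, remove the drift by Girsanov's theorem, and mix the resulting laws over $n$.

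**Remark 2.1.** Each of the following beliefs, and each countable combination of them, defines an analytic set:

- $X$ stays in a given open set;
- $(t,X^t,c_t)$ lies in a given Borel set for almost every $t$;
- the occupation measures of $X$, or of $(X,c)$, converge weakly to a limit in a given Borel set;
- there is an unobserved continuous factor path that is in a given Borel relation with $X$.

### 2.2. Asymptotic growth rate

For $P\in\Pi$, let $\mathcal V(P)$ be the set of processes $\pi$ that are predictable for the usual $P$-augmentation of $(\mathcal F_t)$, are $X$-integrable, and satisfy
$$V^\pi:=1+\int_0^\cdot\pi'\,dX\ge0\quad P\text{-a.s.}$$
These are the strategies of an investor who knows $P$. An investor who does not know $P$ uses $\mathcal V$, the set of $(\mathcal F_t^*)$-predictable processes that lie in $\mathcal V(P)$ for every $P\in\Pi$. Replacing $\pi$ by $\pi/2$ makes wealth strictly positive, if this is desired.

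Following [19], we consider the almost sure growth rate and the growth rate in probability:
$$g(\pi;P)=\operatorname*{ess\,inf}_P\ \liminf_{t\to\infty}\frac{\log V_t^\pi}{t},\qquad g_{\rm pr}(\pi;P)=\sup\Big\{\gamma:\lim_{t\to\infty}P[V^\pi_t\ge e^{\gamma t}]=1\Big\}.$$
Clearly $g\le g_{\rm pr}$. The criterion in [5] is $g_{\rm pr}$.

The Kelly portfolio under $P$ has wealth $\widehat V=\exp(G/2+\int\ell'\,dM)$. For every $\pi\in\mathcal V(P)$, the ratio $V^\pi/\widehat V$ is a nonnegative supermartingale [18], so $V^\pi=O(\widehat V)$. By the law of large numbers for local martingales, the *Kelly rate* of $P$ is
$$\kappa(P):=\max_{\pi\in\mathcal V(P)}g(\pi;P)=\operatorname*{ess\,inf}_P\ \liminf_{t\to\infty}\frac{G_t}{2t}.$$

### 2.3. The problem

No strategy can guarantee, over $\Pi(A)$, an almost sure growth rate larger than
$$v(A):=\inf_{P\in\Pi(A)}\kappa(P)\in[0,\infty].$$
We ask whether some $\pi\in\mathcal V$ guarantees $v(A)$, and whether the infimum is attained. We answer a finer question, in which $e^{\gamma t}$ is replaced by a general target.

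**Definition 2.2.** A *benchmark* is a family $B=(B_t)_{t\ge0}$ of Borel functions $\Omega\to[0,\infty)$ such that $t\mapsto B_t(\omega)$ is right-continuous for every $\omega$. It need not be adapted.

## 3. The min–max result

We first prove three lemmas on martingale laws. We then introduce a transfinite sequence of sets, whose behaviour decides between a robust strategy and a model that defeats all strategies.

### 3.1. Superhedging, pasting and approximation

A *claim* is a family $Y=(Y_t)_{t\in\mathbb T}$ of upper semianalytic functions $\Omega\to[0,\infty]$ with $Y_t(\omega)=Y_t(\omega^t)$. Put
$$\overline Y(\omega)=\sup\{Y_t(\omega):t\in\mathbb T,\ \omega=\omega^t\},\qquad \|Y\|=\sup_{Q\in\mathcal Q}E_Q[\overline Y].$$
Thus exercise at time $t$ is encoded by freezing the path at $t$; see [1] for a related reduction of American claims to European ones. The price $\|\cdot\|$ is countably subadditive. Stopping $Q$ at $t$ shows that $E_Q[Y_t]\le\|Y\|$ for all $Q\in\mathcal Q$.

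**Lemma 3.1.** *If $\|Y\|\le1$, there is $\pi\in\mathcal V$ such that $V_t^\pi\ge Y_t$ $P$-a.s. for all $t\in\mathbb T$ and $P\in\Pi$.*

*Proof.* Let $a(t)=t/(1+t)$ and $f(\omega)=\overline Y(\omega\circ a)$. The function $f$ is upper semianalytic and depends only on $\omega^1$. The map $\omega\mapsto\omega\circ a$ carries $\mathcal Q$ into $\mathcal Q$, so Proposition 2.1(c) applies to $f$ and gives an integrand $\vartheta$.

Define $S_t:\Omega\to\Omega$ by $(S_t\omega)_u=\omega_{a^{-1}(u\wedge a(t))}$. This map also carries $\mathcal Q$ into $\mathcal Q$, and $(S_t\omega)\circ a=\omega^t$. Put
$$\pi_u(\omega)=\vartheta_{a(u)}(S_t\omega),\qquad u\le t.$$
Since $\vartheta$ is nonanticipative, the right-hand side does not depend on $t$. The process $\pi$ is $(\mathcal F^*_t)$-predictable.

Fix $P\in\Pi$ and $t\in\mathbb T$, and choose $Q\in\mathcal Q$ with $P\ll Q$ on $\mathcal F_{t+1}$. Apply the property of $\vartheta$ under $Q\circ S_t^{-1}$ and undo the deterministic time change. It follows that $\pi$ is $X$-integrable on $[0,t]$ under $Q$, and
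$$1+\int_0^t\pi'\,dX\ge f(S_tX)=\overline Y(X^t)\ge Y_t\qquad Q\text{-a.s.}$$
Both facts persist under $P$. As $Y\ge0$ and $V^\pi$ is continuous, $V^\pi\ge0$. ∎

The time $\tau$ in the next lemma need not be a stopping time for $h$.

**Lemma 3.2.** *Let $z$ be a random element of a Polish space. Let $\tau\in\mathbb T$ and $h\in\Omega$ be measurable functions of $z$, where $h=h^\tau$ and the law of $h$ is in $\mathcal Q$. Let $\omega$ be a random path whose conditional law given $z$ is a.s. in $\mathcal Q$. Then the law of $h\oplus_\tau\omega$ is in $\mathcal Q$.*

*Proof.* Put $N_u=\omega_{(u-\tau)^+}-x_0$. Let $\mathcal G_u$ be generated by $h^u$, $N^u$ and the events $\{\tau\le u,\ z\in C\}$ with $C$ Borel. Conditionally on $z$, the process $N$ is a continuous local martingale. Localizing by exit times from balls shows that it is a $(\mathcal G_u)$-local martingale.

Let $m$ be $h$ stopped on leaving a ball. It is a bounded martingale in the filtration of $h$. Take $u<u'$ and $C\in\mathcal G_u$. On $\{\tau>u\}$, the event $C$ coincides with some $C'\in\sigma(h^u)$. On $\{\tau\le u\}$, we have $m_{u'}=m_u$. Hence
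$$E[(m_{u'}-m_u)1_C]=E[(m_{u'}-m_u)1_{C'}]=0 .$$
So $h$ is also a $(\mathcal G_u)$-local martingale. The sum $h+N=h\oplus_\tau\omega$ is then a continuous local martingale, also in its own filtration. Since $h$ is constant after $\tau$ and $N$ is constant before $\tau$, its covariation is $\langle h\rangle+\langle N\rangle$, which is absolutely continuous. ∎

**Lemma 3.3.** *Let $P\in\Pi$ and $\pi\in\mathcal V(P)$. There are Borel maps $U^n:[0,\infty]\times\Omega\to[0,\infty)$ such that*
$$U^n_t(\omega)=U^n_\infty(\omega^t),\qquad \sup_{Q\in\mathcal Q}E_Q[U^n_\infty]\le2,$$
*and $U^n\to1+V^\pi$ uniformly on bounded time intervals, $P$-a.s.*

*Proof.* Consider elementary integrands, that is, finite sums $\sum_i\xi_i1_{(t_i,t_{i+1}]}$ with deterministic times and bounded $\mathcal F_{t_i}$-measurable $\xi_i$. Their integrals are defined path by path. Some sequence $I^n$ of such integrals converges to $\int\pi'\,dX$ locally uniformly in $P$-probability. Passing to a subsequence, the convergence is almost sure.

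Let $U^n$ be $2+I^n$ stopped at its first zero. It is a nonnegative local martingale under each $Q\in\mathcal Q$, which gives the bound. Since $1+V^\pi\ge1$, $P$-a.s. the stopping does not occur on a given bounded interval once $n$ is large. ∎

### 3.2. Ranking the histories

Until Theorem 3.1, fix a nonempty analytic set $A$ and a benchmark $B\ge1$. The set $\{(\omega,(B_t(\omega))_{t\in\mathbb T}):\omega\in A\}$ is analytic. Hence there is a continuous surjection $\varphi:\mathcal N\to A$ such that $B_t\circ\varphi$ is continuous for every $t\in\mathbb T$.

A *position* records a price history and finitely many digits of the code $\sigma\in\mathcal N$. The positions form the Polish space
$$Z=\{(t,h,s)\in\mathbb T\times\Omega\times\mathbb N^{<\mathbb N}:h=h^t\}.$$
The initial position $o$ consists of time $0$, the constant path and the empty sequence. For $z=(t,h,s)$ and $z'=(t',h',s')$, write $z\prec z'$ if $t'\ge t+1$, $(h')^t=h$, and $s'$ strictly extends $s$. Put
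$$b(z)=b(t,s)=\inf_{\sigma\supset s}B_t(\varphi(\sigma))\in[1,\infty).$$
By continuity,
$$b(t,\sigma|k)\uparrow B_t(\varphi(\sigma))\qquad\text{as }k\to\infty. \tag{3.1}$$
The positions compatible with $\sigma$ form the set
$$Z(\sigma)=\{(t,\varphi(\sigma)^t,\sigma|k):t\in\mathbb T,\ k\ge0\}.$$

For $z=(t,h,s)$ and analytic $D\subset Z$, define
$$\xi(z,D;\omega)=\sup\{b(z'):z'=(t',h',s')\in D,\ z\prec z',\ h'=h\oplus_t\omega\},$$
$$p(z,D)=\sup_{Q\in\mathcal Q}E_Q[\xi(z,D;\cdot)].$$
Thus $p(z,D)$ is the price at $z$ of dominating $b$ at all later positions in $D$.

Let $U\subset\mathcal Y\times Z$ be analytic, with $\mathcal Y$ Polish, and write $U_y$ for its sections. Then $\xi(z,U_y;\omega)$ is upper semianalytic in $(y,z,\omega)$, being a supremum over the countably many pairs $(t',s')$. By Proposition 2.1(a) and (A1) of Appendix A,
$$(y,z)\mapsto p(z,U_y)\ \text{ is upper semianalytic.} \tag{3.2}$$

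For countable ordinals, define
$$D_0=\bigcup_{\sigma\in\mathcal N}Z(\sigma),\qquad D_{\alpha+1}=\{z:p(z,D_\alpha)>2b(z)\},$$
and $D_\alpha=\bigcap_{\beta<\alpha}D_\beta$ when $\alpha$ is a limit. By (3.2), all these sets are analytic. If $z\prec z'\in D_0$, then $z\in D_0$. By induction, every $D_\alpha$ is therefore contained in $D_0$.

### 3.3. Construction of the strategy

**Proposition 3.1.** *Suppose that $o\notin D_\alpha$ for some countable $\alpha$. Then there is a claim $Y$ with $\|Y\|\le1$ such that $B(\omega)=O(Y(\omega))$ along $\mathbb T$ for every $\omega\in A$.*

*Proof.* Call $\Sigma\subset\mathcal N$ *hedged* if some claim $Y$ with $\|Y\|\le1$ satisfies $B(\varphi(\sigma))=O(Y(\varphi(\sigma)))$ for all $\sigma\in\Sigma$. Forming $\sum_j2^{-j}Y^j$ shows that countable unions of hedged sets are hedged. For $R\subset Z$, let
$$[R]=\{\sigma:Z(\sigma)\cap R\ne\varnothing\}.$$
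We prove by induction on $\alpha$ that
$$[R]\ \text{ is hedged whenever $R$ is Borel and } R\cap D_\alpha=\varnothing. \tag{3.3}$$
Since $[\{o\}]=\mathcal N$, this gives the proposition.

For $\alpha=0$, the set $[R]$ is empty.

Let $\alpha$ be a limit. The countably many analytic sets $R$ and $D_\beta$, $\beta<\alpha$, have empty intersection. By (A3), there are Borel sets $D_\beta'\supset D_\beta$ with $R\cap\bigcap_{\beta<\alpha} D'_\beta=\varnothing$. Then $[R]\subset\bigcup_{\beta<\alpha}[Z\setminus D'_\beta]$, which is hedged.

Now assume (3.3) for $\alpha$, and let $R$ be Borel and disjoint from $D_{\alpha+1}$. The set $D=D_\alpha$ has the property
$$p(z,D)\le2b(z)\qquad\text{for all }z\in R. \tag{3.4}$$
For analytic $U\subset\mathcal Y\times Z$, (3.2) shows that the set of $y$ for which $U_y$ violates (3.4) is analytic. By the reflection theorem (A4), some Borel set $D\supset D_\alpha$ satisfies (3.4). The set $[Z\setminus D]$ is hedged, by the induction hypothesis. It remains to treat those $\sigma\in[R]$ for which $Z(\sigma)\subset D$.

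Fix $t\in\mathbb T$ and $s\in\mathbb N^{<\mathbb N}$. With $z=(t,\omega^t,s)$, put
$$Y^{t,s}_u(\omega)=\frac{1_R(z)}{2b(t,s)}\,\sup\{b(z'):z'=(u,\omega^u,s')\in D,\ z\prec z'\}.$$
This function is Borel and vanishes for $u<t+1$, so $Y^{t,s}$ is a claim. For $z=(t,h,s)\in Z$, we have
$$\overline{Y^{t,s}}(h\oplus_t\omega)=\frac{1_R(z)\,\xi(z,D;\omega)}{2b(z)} .$$
Conditioning on $X^t$ and using Proposition 2.1(b) and (3.4), we obtain $\|Y^{t,s}\|\le1$.

Suppose that $Z(\sigma)\subset D$, $s\subset\sigma$ and $(t,\varphi(\sigma)^t,s)\in R$. For $u\ge t+1$ and all large $k$, the position $(u,\varphi(\sigma)^u,\sigma|k)$ enters the supremum that defines $Y_u^{t,s}(\varphi(\sigma))$. By (3.1),
$$Y^{t,s}_u(\varphi(\sigma))\ge\frac{B_u(\varphi(\sigma))}{2b(t,s)}\qquad\text{for all }u\in\mathbb T,\ u\ge t+1 .$$
So the set of these $\sigma$ is hedged. Taking the union over the countably many pairs $(t,s)$ completes the induction. ∎

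### 3.4. Construction of the model

**Proposition 3.2.** *Suppose that $o\in D_\alpha$ for every countable $\alpha$. Then there is $P\in\Pi(A)$ such that, for every $\pi\in\mathcal V(P)$,*
$$\liminf_{t\to\infty}\frac{1+V_t^\pi}{B_t}=0\qquad P\text{-a.s.}$$

*Proof.* A *node* is a triple $(k,\nu,\mu)$, where $k\ge0$ is an integer and $\nu,\mu$ are probabilities on $Z$ such that
$$\nu(D_0)=1,\qquad\text{the path marginal of $\mu$ is in }\mathcal Q,\qquad \nu(dz)\le2^{-k}b(z)\,\mu(dz). \tag{3.5}$$
A node $(k+1,\nu',\mu')$ is a *child* of $(k,\nu,\mu)$ if $\nu$ and $\nu'$ have a coupling carried by $\{(z,z'):z\prec z'\}$. The function $b$ is locally constant and the relation $\prec$ is closed. Hence, by (A1) and Proposition 2.1(a), the set of nodes and the child relation are analytic. The *root* is the node $(0,\delta_o,\delta_o)$.

*Step 1: If $\nu(D_{\alpha+1})=1$, then $(k,\nu,\mu)$ has a child with $\nu'(D_\alpha)=1$.*

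By (A2), there is a universally measurable map $z\mapsto Q_z\in\mathcal Q$ on $D_{\alpha+1}$ with
$$E_{Q_z}[\xi(z,D_\alpha;\cdot)]>2b(z).$$
Choose a Borel set $C\subset D_{\alpha+1}$ on which this map is Borel and such that $\mu(D_{\alpha+1}\setminus C)=0$. Then $\nu(C)=1$.

Enumerate the pairs $(t',s')\in\mathbb T\times\mathbb N^{<\mathbb N}$. Define $\xi_n(z;\omega)$ like $\xi(z,D_\alpha;\omega)$, but using only the first $n$ pairs. These functions are bounded and increase to $\xi$. For $z=(t,h,s)\in C$, let $n(z)$ be the least integer for which
$$m(z):=E_{Q_z}[\xi_{n(z)}(z;\cdot)]>2b(z).$$
Let $T=T(z)$ be the least integer that exceeds $t+1$ and the times of the first $n(z)$ pairs.

We define a position $\psi(z,\omega)$ as follows. If $\xi_{n(z)}(z;\omega)>0$, it is the first $z'\in D_\alpha$ that attains this maximum. Otherwise it is $(T,(h\oplus_t\omega)^T,s')$, where $s'$ is $s$ followed by $1$. In both cases,
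$$z\prec\psi(z,\omega),\qquad \xi_{n(z)}(z;\omega)\le b(\psi(z,\omega)),$$
and the path of $\psi(z,\omega)$ is $h\oplus_t\omega^{T-t}$. For $z\notin C$, put $\psi(z,\omega)=z$ and let $Q_z$ be the law of the constant path. All these maps are universally measurable.

Let $\mu'$ and $\nu'$ be the images under $\psi$ of the probabilities
$$\mu(dz)\,Q_z(d\omega)\qquad\text{and}\qquad\nu(dz)\,\frac{\xi_{n(z)}(z;\omega)}{m(z)}\,Q_z(d\omega).$$
The path marginal of $\mu'$ is in $\mathcal Q$, by Lemma 3.2. The measure $\nu'$ is carried by $D_\alpha\subset D_0$, and $(z,\psi(z,\omega))$ provides the required coupling. Finally, (3.5) gives
$$\nu(dz)\,\frac{\xi_{n(z)}(z;\omega)}{m(z)}\le2^{-k}b(z)\,\mu(dz)\,\frac{b(\psi(z,\omega))}{2b(z)} .$$
Therefore $\nu'\le2^{-k-1}b\,\mu'$.

*Step 2: There is an infinite line of descent from the root.*

Suppose not. The descendants of the root form an analytic set, on which the child relation is well-founded. By (A5), the root has countable rank.

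On the other hand, a descendant with $\nu(D_\alpha)=1$ has rank at least $\alpha$. This follows by induction on $\alpha$, from Step 1 at successors and from the inclusions $D_\alpha\subset D_\beta$, $\beta<\alpha$, at limits. Since $o$ belongs to every $D_\alpha$, the rank of the root is uncountable. This is a contradiction.

*Step 3: The model.*

Let $(k,\nu_k,\mu_k)_{k\ge0}$ be an infinite line of descent. Gluing the couplings gives random positions $z_k=(t_k,h_k,s_k)$ with laws $\nu_k$, such that $z_k\prec z_{k+1}$ and $z_k\in D_0$ a.s. Then $t_k\ge k$. There are a random path $\tilde\omega$ and a random $\sigma\in\mathcal N$ with $h_k=\tilde\omega^{t_k}$ and $s_k\subset\sigma$ for all $k$.

As $z_k\in D_0$, there are $\sigma_k\supset s_k$ with $\varphi(\sigma_k)^{t_k}=\tilde\omega^{t_k}$. We have $\sigma_k\to\sigma$ and $\varphi(\sigma_k)\to\tilde\omega$. By continuity of $\varphi$,
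$$\tilde\omega=\varphi(\sigma)\in A,\qquad\text{and so}\qquad B_{t_k}(\tilde\omega)\ge b(z_k). \tag{3.6}$$
Let $P$ be the law of $\tilde\omega$. On $\mathcal F_k$, it agrees with the path marginal of $\nu_k$, which is absolutely continuous with respect to that of $\mu_k$. Hence $P\in\Pi(A)$.

Take $\pi\in\mathcal V(P)$, and let $U^n$ be given by Lemma 3.3. By (3.5),
$$E\Big[\frac{U^n_{t_k}(\tilde\omega)}{b(z_k)}\Big]=\int\frac{U^n_\infty(h)}{b(z)}\,\nu_k(dz)\le2^{-k}\int U^n_\infty(h)\,\mu_k(dz)\le2^{1-k}.$$
Fatou's lemma and (3.6) give
$$E\Big[\frac{1+V^\pi_{t_k}(\tilde\omega)}{B_{t_k}(\tilde\omega)}\Big]\le2^{1-k}.$$
These ratios are therefore a.s. summable in $k$, and they tend to zero. ∎

The two propositions yield our main result.

**Theorem 3.1.** *Let $A\subset\Omega$ be analytic and let $B$ be a benchmark. The following are equivalent.*

(i) *For every $P\in\Pi(A)$, there is $\pi\in\mathcal V(P)$ with $P[B=O(V^\pi)]>0$.*

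(ii) *There is a claim $Y$ with $\|Y\|\le1$ such that $B(\omega)=O(Y(\omega))$ along $\mathbb T$ for every $\omega\in A$.*

(iii) *There is $\pi\in\mathcal V$ such that $P[B=O(V^\pi)]=1$ for every $P\in\Pi(A)$.*

*Proof.* Statement (ii) implies (iii) by Lemma 3.1 and right-continuity, and (iii) clearly implies (i).

Assume (i), and assume that $A\ne\varnothing$, since (ii) is trivial otherwise. Construct the sets $D_\alpha$ for the benchmark $B\vee1$. If $B=O(V^\pi)$, then $B\vee1=O(1+V^\pi)$, so the conclusion of Proposition 3.2 is false. Hence $o\notin D_\alpha$ for some countable $\alpha$, and Proposition 3.1 gives (ii). ∎

**Remark 3.1.** The theorem does not contradict the familiar cost of learning a parameter. The class $\Pi(A)$ contains models in which parameters are drawn at random, so (i) already includes that cost. The theorem says that robustness adds nothing to it beyond a bounded term in log-wealth.

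### 3.5. Saddle points

For analytic $C\subset\Omega$ and $n\in\mathbb N$, put
$$C^n=\{\omega^n:\omega\in C\},\qquad u_n(C)=\sup_{Q\in\mathcal Q}Q[X^n\in C^n].$$
This is the superhedging price of one unit paid at time $n$ if the path is still compatible with $C$. It is the analogue, for a prediction set, of the arbitrage function of Fernholz and Karatzas [11].

**Theorem 3.2.** *Let $A$ be analytic with $\Pi(A)\ne\varnothing$. There are $\pi^*\in\mathcal V$ and $P^*\in\Pi(A)$ such that*
$$g(\pi;P^*)\le v(A)\le g(\pi^*;P)\qquad\text{for all }\pi\in\mathcal V(P^*),\ P\in\Pi(A).$$
*In particular,*
$$\max_{\pi\in\mathcal V}\inf_{P\in\Pi(A)}g(\pi;P)=\min_{P\in\Pi(A)}\sup_{\pi\in\mathcal V}g(\pi;P)=\min_{P\in\Pi(A)}\kappa(P).$$
*Moreover,*
$$v(A)=\sup_{(A_k)}\ \inf_k\ \liminf_{n\to\infty}\Big(-\frac1n\log u_n(A_k)\Big), \tag{3.7}$$
*where the supremum is over all countable covers of $A$ by analytic sets.*

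*Proof.* Choose $P_j\in\Pi(A)$ with $\kappa(P_j)\to v(A)$, and put $P^*=\sum_{j\ge1}2^{-j}P_j\in\Pi(A)$. Each $\pi\in\mathcal V(P^*)$ lies in $\mathcal V(P_j)$, with the same wealth. Hence $g(\pi;P^*)\le g(\pi;P_j)\le\kappa(P_j)$ for every $j$.

For real $\gamma<v(A)$, the benchmark $e^{\gamma t}$ satisfies (i) of Theorem 3.1. Let $Y^\gamma$ be the claim given by (ii). Take $\gamma_j\uparrow v(A)$ and apply Lemma 3.1 to $\sum_j2^{-j}Y^{\gamma_j}$. This gives $\pi^*$.

To prove (3.7), let $\gamma<v(A)$. The analytic sets
$$A_k=\{\omega\in A:Y^\gamma_n(\omega)\ge e^{\gamma n}/k\ \text{ for all integers }n\ge k\}$$
cover $A$. Markov's inequality gives $u_n(A_k)\le ke^{-\gamma n}$ for $n\ge k$. So the right-hand side of (3.7) is at least $\gamma$.

Conversely, let $\gamma$ be smaller than the right-hand side. Then some cover satisfies $u_n(A_k)\le M_ke^{-\gamma n}$ for all $n$ and $k$, with constants $M_k>0$. The claim
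$$Y_t(\omega)=\sum_{k\ge1}\ \sum_{1\le n\le t}\frac{e^{\gamma n}\,1_{A_k^n}(\omega^n)}{2^kM_k\,n(n+1)}$$
has price at most $1$, and $e^{\gamma t}/t^2=O(Y)$ on $A$. Lemma 3.1 shows that $v(A)\ge\gamma$. ∎

Formula (3.7) is modelled on Tricot's description of packing dimension [28]. It says that robust growth is the long-horizon rate of optimal arbitrage, once the prediction set is split into countably many pieces.

**Remark 3.2.** A worst-case model cannot in general be read off from the eigenfunction, even when the covariance function $c$ is known. In [19], Section 3, it is asked whether the diffusion with drift $c\nabla\log\eta^*$ belongs to the restricted class of that paper whenever it is nonexplosive and the principal eigenvalue $\lambda^*$ is positive. That class requires $t^{-1}\log\eta^*(X_t)$ to be asymptotically nonnegative in probability. The answer is negative.

On $E=(0,\infty)$, put
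$$r=\frac{x}{1+x},\qquad c(x)=\frac{32x^2}{3-2r+3r^2},\qquad\eta^*(x)=x^{1/4}(1+x)^{1/4}.$$
Then $\frac12c\,(\eta^*)''=-\eta^*$. Since $c(x)\sim8x^2$ at infinity, Sturm comparison with Euler's equation excludes positive solutions for eigenvalues above $1$. So $\lambda^*=1$. For the diffusion in question, $\log X$ has variance rate $c/x^2\in[8,12]$ and drift $(r-1)c/(4x^2)$. This drift is bounded and negative, and it tends to $-8/3$ as $x\to0$. Thus there is no explosion, $t^{-1}\log X_t\to-8/3$, and $t^{-1}\log\eta^*(X_t)\to-2/3$ a.s.

The almost sure criterion is essential in Theorem 3.2.

**Proposition 3.3.** *For $d=1$, there is a Borel set $A$ with $\Pi(A)\neq\varnothing$ and*
$$\sup_{\pi\in\mathcal V}\inf_{P\in\Pi(A)}g_{\rm pr}(\pi;P)=0<\log2\le\inf_{P\in\Pi(A)}\sup_{\pi\in\mathcal V}g_{\rm pr}(\pi;P).$$

*Proof.* Let $\varepsilon_n=1_{\{X_n>X_{n-1}\}}$. For $j\ge2$, block $j$ consists of the integers in $((j-1)!,\,j!]$. List the nonempty binary words in order of length as $w_2,w_3,\dots$. The length of $w_j$ is at most $(j-1)!$. Let $S$ be the set of binary sequences that, for each $j$, either begin with $w_j$ or equal $1$ throughout block $j$. Put
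$$A=\{\langle X\rangle_t=t\text{ for all }t,\ \varepsilon\in S\}.$$

Let $\pi\in\mathcal V$, and let $W$ be Wiener measure. For a word $w$ of length $n$, put $m(w)=E_W[V^\pi_n\mid\varepsilon|n=w]$. The supermartingale property gives $m(w0)+m(w1)\le2m(w)$, and so $m(w)\le2^n$.

Build $x\in S$ block by block, starting from $x_1=1$. If $x$ begins with $w_j$, choose the digits in block $j$ so that $m$ does not increase. Otherwise, fill the block with ones. The first case occurs for infinitely many $j$, and then $m(x|j!)\le2^{(j-1)!}$.

Let $P$ be the law under which the pieces of $X$ on the intervals $[n-1,n]$ have independent Brownian increments, conditioned on $\varepsilon_n=x_n$. Then $P\in\Pi(A)$ and $E_P[V_n^\pi]=m(x|n)$. Markov's inequality gives $g_{\rm pr}(\pi;P)\le0$. As $\pi=0$ has growth rate $0$, the lower value is $0$.

Now let $P\in\Pi(A)$ be arbitrary. Let $\rho$ be the law of $\varepsilon$, and enumerate its atoms. For $n$ in block $j\ge3$, let $\Gamma_n$ consist of the words of length $n$ that equal $1$ after place $(j-2)!$, together with the initial segments of the first $n$ atoms. For $n\le2$, let $\Gamma_n=\{0,1\}^n$. Then $|\Gamma_n|=e^{o(n)}$.

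The nonatomic part of $\rho$ gives vanishing mass, as $j\to\infty$, to the sequences that begin with $w_{j-1}$ or $w_j$. Hence $P[\varepsilon|n\in\Gamma_n]\to1$. By the Dambis–Dubins–Schwarz theorem, the claim
$$Y_t=\sum_{1\le n\le t}\frac{2^n}{|\Gamma_n|\,n(n+1)}\,1_{\{\varepsilon|n\in\Gamma_n,\ \langle X\rangle_u=u\text{ for }u\le n\}}$$
has price at most $1$. The strategy given by Lemma 3.1 has $g_{\rm pr}(\pi;P)\ge\log2$. ∎

### 3.6. Application

We now work under the assumptions of [5]. The open set $E\subset\mathbb R^d$ is the union of bounded, convex, open sets $E_n$ with $C^{2,\alpha'}$ boundaries, where $\bar E_n\subset E_{n+1}$ and $x_0\in E_1$. The functions $0<\theta<\Theta$ belong to $C^{0,\alpha}_{\rm loc}(E)$. Let $K(x)$ be the set of symmetric matrices with eigenvalues in $[\theta(x),\Theta(x)]$, and put
$$F(x,M)=\tfrac12\max_{a\in K(x)}\operatorname{Tr}(aM).$$

Let $\mathcal C$ be the set of $C^{1,\alpha}_{\rm loc}$ functions $c$ on $E$ with $c(x)\in K(x)$. For $c\in\mathcal C$, let $Q^c_x$ be the law of the diffusion with generator $L^c=\frac12\operatorname{Tr}(cD^2)$, started at $x$, and let $E^c_x$ be its expectation. The exit time from $E_n$ is $\zeta_n$, and the explosion time is $\zeta=\lim_n\zeta_n$.

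The full class of [5], which we denote by $\Pi_E$, consists of the nonexplosive laws that are locally absolutely continuous with respect to some $Q^c_{x_0}$. The value found in [5], on a subclass of $\Pi_E$, is
$$\lambda^*=\sup\{\lambda:\ F(x,D^2\eta)+\lambda\eta\le0\text{ in $E$ for some }\eta\in C^2(E),\ \eta>0\}.$$
We compare it with
$$\lambda_\infty=\sup\{\lambda:\ F(x,D^2\eta)+\lambda\eta\le0\text{ in $E$ for some }\eta\in C^2(E),\ \eta\ge1\}.$$
Clearly $0\le\lambda_\infty\le\lambda^*$. For linear operators, $\lambda_\infty$ is the eigenvalue $\lambda_1''$ of Berestycki and Rossi [6]. The corresponding prediction set is
$$A_E=\{X_t\in E\text{ for all }t,\ \ c_t\in K(X_t)\text{ for a.e. }t\}.$$
Mixing the laws of $X^{\zeta_n}$ under $Q^c_{x_0}$ over $n$ shows that $\Pi_E\subset\Pi(A_E)$.

The following lemma is proved in Appendix B.

**Lemma 3.4.** *For every $\lambda>\lambda_\infty$, there is $c\in\mathcal C$ with $E^c_{x_0}[e^{\lambda\zeta}]=\infty$.*

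**Theorem 3.3.** *Under the assumptions of this subsection, $v(A_E)=\lambda_\infty$ and*
$$\max_{\pi\in\mathcal V}\inf_{P\in\Pi_E}g_{\rm pr}(\pi;P)=\inf_{P\in\Pi_E}\sup_{\pi\in\mathcal V(P)}g_{\rm pr}(\pi;P)=\lambda_\infty .$$
*The same equalities hold with $g$ in place of $g_{\rm pr}$.*

*Proof.* Let $(\lambda,\eta)$ be as in the definition of $\lambda_\infty$, and let $P\in\Pi(A_E)$. By Itô's formula, the strategy $\pi_t=e^{\lambda t}\nabla\eta(X_t)/\eta(x_0)$ satisfies
$$V^\pi_t\ge e^{\lambda t}\eta(X_t)/\eta(x_0)\ge e^{\lambda t}/\eta(x_0).$$
Hence $v(A_E)\ge\lambda_\infty$, and Theorem 3.2 provides $\pi^*\in\mathcal V$ with $g(\pi^*;P)\ge\lambda_\infty$ on $\Pi(A_E)$. Since $g\le g_{\rm pr}$, it remains to find, for each $\lambda>\lambda_\infty$, a model $P\in\Pi_E$ with $g_{\rm pr}(\pi;P)\le\lambda$ for all $\pi\in\mathcal V(P)$.

Fix $\lambda_\infty<\lambda_1<\lambda_2<\lambda$, and apply Lemma 3.4 to $\lambda_1$. For the resulting $c$, put $q(t,x)=Q^c_x[\zeta>t]>0$. Then
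$$q(r,x_0)\ge e^{-\lambda_2r}\qquad\text{for arbitrarily large }r. \tag{3.8}$$
The function $q$ solves $\partial_tq=L^cq$ and decreases in $t$. For each compact $C\subset E$, the parabolic Harnack inequality gives $\delta_C>0$ such that
$$q(r,x)\ge q(r+1,x)\ge\delta_C\,q(r,x_0)\qquad\text{for }x\in C,\ r\ge1 .$$

We choose times $0=t_0<t_1<\cdots$ recursively. Under $P$, on each interval $[t_k,t_{k+1}]$ the path follows $Q^c_{X_{t_k}}$, conditioned to survive that interval. On $\mathcal F_{t_k}$, the density of $P$ with respect to $Q^c_{x_0}$ is
$$\Lambda_k=1_{\{\zeta>t_k\}}\prod_{i<k}q(t_{i+1}-t_i,X_{t_i})^{-1}.$$
Given $t_0,\dots,t_k$, choose a constant $M$ and a compact set $C\subset E$ with $P[\Lambda_k\le M,\ X_{t_k}\in C]\ge1/2$. Then choose $r\ge1$ as in (3.8) with $M/\delta_C\le e^{(\lambda-\lambda_2)r}$, and put $t_{k+1}=t_k+r$. We obtain $P\in\Pi_E$ with
$$P[\Lambda_k\le e^{\lambda t_k}]\ge1/2\qquad\text{for all }k.$$

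Let $\pi\in\mathcal V(P)$, and take $U^n$ from Lemma 3.3. The laws of $X^{\zeta_m}$ under $Q^c_{x_0}$ are in $\mathcal Q$, so Fatou's lemma gives
$$E_P[U^n_{t_k}/\Lambda_k]=E^c_{x_0}[U^n_{t_k};\,\zeta>t_k]\le2.$$
Letting $n\to\infty$ yields $E_P[V^\pi_{t_k}/\Lambda_k]\le2$. Therefore $P[V^\pi_{t_k}\le8e^{\lambda t_k}]\ge1/4$ for all $k$, and $g_{\rm pr}(\pi;P)\le\lambda$. ∎

**Remark 3.3.** The restriction made in [5] can change the answer. Let $E=(0,\infty)$, $\theta(x)=x^2$ and $\Theta(x)=2x^2$. The function $\sqrt x$ shows that $\lambda^*\ge1/8$. But $\Pi_E$ contains the law of a driftless geometric Brownian motion, so $\lambda_\infty=0$.

## Appendix A: Descriptive set theory needed for Section 3

All spaces below are Polish, and spaces of probabilities carry the weak topology.

**(A1)** ([7], Propositions 7.43, 7.47 and 7.48.) If $D$ is analytic, so is $\{\nu:\nu(D)=1\}$. If $f(y,\omega)\ge0$ is upper semianalytic, so is $(y,Q)\mapsto\int f(y,\omega)\,Q(d\omega)$. The supremum of an upper semianalytic function over one variable ranging in an analytic set is upper semianalytic.

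**(A2)** (Jankov–von Neumann; [21], Theorem 18.1.) An analytic subset of a product contains the graph of a universally measurable map defined on its projection.

**(A3)** (Novikov; [21], Theorem 28.5.) Countably many analytic sets with empty intersection have Borel supersets with empty intersection.

**(A4)** (First reflection theorem, in dual form; [21], Theorem 35.10.) Let $\Phi$ be a family of subsets of $Z$. Suppose that $\{y:U_y\notin\Phi\}$ is analytic for every $\mathcal Y$ and every analytic $U\subset\mathcal Y\times Z$. Then each analytic member of $\Phi$ is contained in a Borel member of $\Phi$.

**(A5)** (Boundedness theorem; [21], Theorem 31.1.) An analytic well-founded relation has countable rank. For the child relation, the rank is defined by $\operatorname{rk}(x)=\sup\{\operatorname{rk}(x')+1:x'\text{ is a child of }x\}$.

## Appendix B: Proof of Lemma 3.4

By [5], Theorem 3.1 and Proposition 3.4, $\lambda^*$ is the infimum over $c\in\mathcal C$ and $n$ of the principal Dirichlet eigenvalues of $L^c$ on $E_n$. By the same proposition, there is a positive $\eta\in C^2(E)$ with $F(x,D^2\eta)+\lambda^*\eta=0$.

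If $\lambda>\lambda^*$, one of these Dirichlet eigenvalues, say $\lambda_0$, is smaller than $\lambda$. Its eigenfunction $\eta_0$ satisfies
$$\eta_0(x_0)\le e^{\lambda_0t}\,(\max\eta_0)\,Q^c_{x_0}[\zeta_n>t]$$
for all $t$, and the lemma follows.

Otherwise, after lowering $\lambda$, we may assume that $\lambda_\infty<\lambda<\lambda^*$. Put $u^c_n(x)=E^c_x[e^{\lambda\zeta_n}]$. Since $e^{\lambda t}\eta(X_t)$ is a supermartingale up to $\zeta_n$, this function is bounded on $\bar E_n$. It solves $L^cu+\lambda u=0$ in $E_n$, and it increases with $n$.

*Step 1: $\sup_{c,n}u_n^c(x_0)=\infty$.*

Fix $\lambda'\in(\lambda_\infty,\lambda)$. It lies below the principal eigenvalue of $F$ on $E_n$. By [25], the equation $F(x,D^2u)+\lambda'u=-\lambda'$ in $E_n$ therefore has a nonnegative continuous solution with zero boundary values. Adding $1$ gives $w_n\ge1$ with
$$F(x,D^2w_n)+\lambda'w_n=0\ \text{ in }E_n,\qquad w_n=1\ \text{ on }\partial E_n .$$
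The interior estimates for convex equations ([9], Theorems 6.6 and 8.1) show that $w_n\in C^2(E_n)$.

Suppose that $w_n(x_0)$ were bounded along a subsequence. The Harnack inequality and the same estimates would give a limit $w\in C^2(E)$ with $w\ge1$ and $F(x,D^2w)+\lambda'w=0$. This contradicts $\lambda'>\lambda_\infty$. So $w_n(x_0)\to\infty$.

Near each point of the compact set $\{w_n\ge2\}\subset E_n$, choose a constant matrix that has eigenvalues strictly between $\theta$ and $\Theta$ and nearly attains the maximum in $F(x,D^2w_n)$. A smooth partition of unity then gives $c\in\mathcal C$ such that
$$L^cw_n\ge F(x,D^2w_n)-(\lambda-\lambda')\ge-\lambda w_n\qquad\text{on }\{w_n\ge2\}.$$
Stopping $e^{\lambda t}w_n(X_t)$ when $w_n(X_t)$ first falls to $2$ gives $w_n(x_0)\le2u^c_n(x_0)$. This proves Step 1.

*Step 2: For every $c_0\in\mathcal C$ and $k$, the supremum in Step 1 remains infinite if we require $c=c_0$ on $\bar E_k$.*

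Let $c'\in\mathcal C$ and $n\ge k+3$, and write $u'=u_n^{c'}$. Take a smooth cutoff function $\chi$ that equals $1$ on $\bar E_k$ and is supported in $E_{k+1}$. Put
$$c=\chi c_0+(1-\chi)c'\in\mathcal C,\qquad a_j=\max_{\bar E_{k+j}}\frac{u'}{\eta}\quad(j=1,2).$$

Let $x\in\bar E_{k+1}$ and $\tau=\zeta_{k+2}$. Since $\Theta$ is bounded on $\bar E_{k+2}$, the expectation $E_x^{c'}[\tau]$ has a positive lower bound that does not depend on $x$ or $c'$. By Itô's formula,
$$E_x^{c'}[e^{\lambda\tau}\eta(X_\tau)]\le\eta(x)-(\lambda^*-\lambda)E_x^{c'}\int_0^\tau\eta(X_t)\,dt\le(1-\delta)\eta(x),$$
where $\delta>0$ does not depend on $x$, $c'$ or $n$. As $u'(x)=E_x^{c'}[e^{\lambda\tau}u'(X_\tau)]$, we obtain $a_1\le(1-\delta)a_2$.

Let $y\in\bar E_{k+2}$ attain $a_2$, and let $\rho$ be the hitting time of $\bar E_{k+1}$. The laws $Q_y^c$ and $Q_y^{c'}$ agree up to $\rho\wedge\zeta_n$. By the strong Markov property,
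$$a_2\eta(y)=u'(y)\le u^c_n(y)+a_1E^{c'}_y[e^{\lambda\rho}\eta(X_\rho);\,\rho<\zeta_n]\le u_n^c(y)+a_1\eta(y).$$
Hence
$$u_n^c(y)\ge\delta a_2\eta(y)\ge\delta\,\frac{\min_{\bar E_{k+2}}\eta}{\eta(x_0)}\,u'(x_0).$$
The Krylov–Safonov Harnack inequality in $E_{k+3}$ gives $u_n^c(y)\le Cu_n^c(x_0)$, with $C$ independent of $c$ and $n$. By Step 1, $u'(x_0)$ can be made arbitrarily large. This proves Step 2.

*Step 3: Conclusion.*

Applying Step 2 repeatedly gives $c_j\in\mathcal C$ and integers $n_1<n_2<\cdots$ such that $u^{c_j}_{n_j}(x_0)>j$ and $c_{j+1}=c_j$ on $\bar E_{n_j}$. Let $c$ be the function that equals $c_j$ on $E_{n_j}$ for every $j$. Then $c\in\mathcal C$, and $E^c_{x_0}[e^{\lambda\zeta}]>j$ for all $j$. ∎

## References

[1] Aksamit, A., Deng, S., Obłój, J. and Tan, X. (2019). The robust pricing–hedging duality for American options in discrete time financial markets. *Math. Finance* **29** 861–897.

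[2] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.

[3] Athreya, K. B., Hitchcock, J. M., Lutz, J. H. and Mayordomo, E. (2007). Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* **37** 671–705.

[4] Bartl, D., Kupper, M. and Neufeld, A. (2020). Pathwise superhedging on prediction sets. *Finance Stoch.* **24** 215–248.

[5] Bayraktar, E. and Huang, Y.-J. (2013). Robust maximization of asymptotic growth under covariance uncertainty. *Ann. Appl. Probab.* **23** 1817–1840.

[6] Berestycki, H. and Rossi, L. (2015). Generalizations and properties of the principal eigenvalue of elliptic operators in unbounded domains. *Comm. Pure Appl. Math.* **68** 1014–1065.

[7] Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

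[8] Binkert, B., Itkin, D., Mangers Bastian, P. and Teichmann, J. Stochastic factors can matter: Improving robust growth under ergodicity. arXiv:2512.24906.

[9] Caffarelli, L. A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. Amer. Math. Soc., Providence, RI.

[10] Cuchiero, C., Schachermayer, W. and Wong, T.-K. L. (2019). Cover's universal portfolio, stochastic portfolio theory, and the numéraire portfolio. *Math. Finance* **29** 773–803.

[11] Fernholz, D. and Karatzas, I. (2011). Optimal arbitrage under model uncertainty. *Ann. Appl. Probab.* **21** 2191–2225.

[12] Frongillo, R. Minimax duality in game-theoretic probability. arXiv:2512.21026.

[13] Hou, Z. and Obłój, J. (2018). Robust pricing–hedging dualities in continuous time. *Finance Stoch.* **22** 511–567.

[14] Itkin, D., Koch, B., Larsson, M. and Teichmann, J. Ergodic robust maximization of asymptotic growth with stochastic factor processes. arXiv:2211.15628.

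[15] Itkin, D. and Larsson, M. (2022). Robust asymptotic growth in stochastic portfolio theory under long-only constraints. *Math. Finance* **32** 114–171.

[16] Joyce, H. and Preiss, D. (1995). On the existence of subsets of finite positive packing measure. *Mathematika* **42** 15–24.

[17] Karandikar, R. L. (1995). On pathwise stochastic integration. *Stochastic Process. Appl.* **57** 11–18.

[18] Karatzas, I. and Kardaras, C. (2007). The numéraire portfolio in semimartingale financial models. *Finance Stoch.* **11** 447–493.

[19] Kardaras, C. and Robertson, S. (2012). Robust maximization of asymptotic growth. *Ann. Appl. Probab.* **22** 1576–1610.

[20] Kardaras, C. and Robertson, S. (2021). Ergodic robust maximization of asymptotic growth. *Ann. Appl. Probab.* **31** 1787–1819.

[21] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[22] Maitra, A., Purves, R. and Sudderth, W. (1991). A Borel measurable version of König's lemma for random paths. *Ann. Probab.* **19** 423–451.

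[23] Mykland, P. A. (2003). Financial options and statistical prediction intervals. *Ann. Statist.* **31** 1413–1438.

[24] Nutz, M. (2015). Robust superhedging with jumps and diffusion. *Stochastic Process. Appl.* **125** 4543–4555.

[25] Quaas, A. and Sirakov, B. (2008). Principal eigenvalues and the Dirichlet problem for fully nonlinear elliptic operators. *Adv. Math.* **218** 105–135.

[26] Ram, A. and Ramdas, A. The optimal betting wealth growth rate. arXiv:2604.25280.

[27] Ruf, J., Larsson, M., Koolen, W. M. and Ramdas, A. (2023). A composite generalization of Ville's martingale theorem using e-processes. *Electron. J. Probab.* **28**.

[28] Tricot, C. (1982). Two definitions of fractional dimension. *Math. Proc. Cambridge Philos. Soc.* **91** 57–74.
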